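# The Shape of Learned Hadamard Subsampling Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subsampling pattern can be learned by keeping the $n$ transform coefficients with the largest average energy on training images. In the Hadamard basis, this rule is known to produce patterns unlike the disks of variable-density sampling. We determine these patterns for stationary images whose power spectrum decays as $|\omega|^{-\alpha}$. For no $\alpha>0$ do they have a limit shape: after rescaling, they run through an explicit cycle of shapes each time $n$ is quadrupled. The geometry changes at $\alpha=2$, the exponent associated with natural images. For $\alpha\le2$, each shape lies under a decreasing curve that contains no circular arc and generically has a dense set of corners. For $\alpha>2$, each shape has infinitely many components. Consequently, the radial, zigzag, cake-cutting and square designs all waste a constant fraction of their measurements. For every $\alpha>2$, the optimal pattern with zero-filled decoding attains the Karhunen–Loève error rate $n^{1-\alpha/2}$, whereas radial designs cannot improve on $1/n$. For Gaussian images, the pattern can be learned from a number of examples that is independent of $n$ and of the resolution.

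## I. Introduction

Many imaging devices observe a subset $\Omega$ of the coefficients of an image in a fixed orthonormal basis. The Hadamard basis is the usual choice when the hardware is binary, as in single-pixel cameras. If the unobserved coefficients are replaced by zeros, the squared error is the energy outside $\Omega$. Baldassarre *et al.* [1] therefore proposed choosing the $n$ indices of largest average energy on a training set.

Their experiments left one observation unexplained. On uncompressed photographs, the learned cosine-transform pattern was circular, but the learned Hadamard pattern was not. Learning also improved on a tuned circular Hadamard design when the number of samples in each ring was held fixed [1, Figs. 1–2]. This suggests the following question: *What shape does the learned Hadamard pattern have when the images are statistically isotropic?*

We answer this question for power-law spectra. The main tool is an exact formula for the energy lost between consecutive Walsh functions under an exponential covariance.

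### A. Problem Statement

**Measurements:** Write $x=\sum_{j\in\mathbb Z}d_j(x)2^j$ for the binary expansion of $x\ge0$, taken to terminate when $x$ is a dyadic rational ("dyadic" for short). Its Gray code is
$$G(x)=\{j\in\mathbb Z: d_j(x)\ne d_{j+1}(x)\}.$$
The map $l\mapsto G_+(l):=G(l)\cap\mathbb N_0$ is a bijection from $\mathbb N_0$ to its finite subsets. The Walsh function with $l$ sign changes is
$$w_l(u)=\prod_{j\in G_+(l)}(-1)^{d_{-j-1}(u)},\qquad 0\le u<1,$$
extended by zero. For $k\in\mathbb N_0^2$, let $w_k=w_{k_1}\otimes w_{k_2}$. When $N$ is a power of two, the numbers $\langle X,w_k\rangle$ with $k_1,k_2<N$ form the Hadamard transform of the $N\times N$ pixel averages of an image $X$, up to a common factor. Allowing all $k$ thus covers all sufficiently high resolutions.

**Image Model:** Let $X$ be a centered, stationary, possibly generalized random field on $\mathbb R^2$ with spectral density $S$, so that $\mathbb E\langle X,f\rangle^2=(2\pi)^{-2}\int S|\hat f|^2$. We assume that, for some $\alpha>0$,
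$$S(\omega)\asymp(1+|\omega|)^{-\alpha},\qquad \lim_{|\omega|\to\infty}|\omega|^\alpha S(\omega)=1.\tag{1}$$
The standard example is the Matérn density $(\kappa^2+|\omega|^2)^{-\alpha/2}$ with $\kappa>0$. Natural images have $\alpha$ close to $2$ [2], and the covariance $e^{-|u|}$ has $\alpha=3$. Positive constants $c,C$ may depend on $S$, and $|A|$ denotes the area of a planar set $A$.

**Designs:** Let $\mu(k)=\mathbb E\langle X,w_k\rangle^2$, let $\mu_1^*\ge\mu_2^*\ge\cdots$ be these energies in sorted order, and let $\Omega_n^*$ be any set of $n$ indices of largest energy. A *design of size $n$* is a function $\rho:\mathbb N_0^2\to[0,1]$ with sum $n$, giving the inclusion probabilities of a fixed or random pattern. Its optimality gap and, for $\alpha>2$, its mean squared error are
$$\Delta(\rho)=\sum_{i\le n}\mu_i^*-\sum_k\rho(k)\mu(k),\qquad \mathcal E(\rho)=\sum_k(1-\rho(k))\mu(k).$$
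A sequence of designs is *efficient* if $\Delta=o(n^{1-\alpha/2})$. We will show that $\mu_n^*\asymp n^{-\alpha/2}$, so a gap of order $n^{1-\alpha/2}$ amounts to discarding a constant fraction of the measurements.

A design is *monotone* if it is non-increasing in each coordinate, and a set with a monotone indicator is a *lower set*. A design is *ordered by* $\psi$ if $\psi(k)<\psi(k')$ implies $\rho(k)\ge\rho(k')$. The radial, zigzag, cake-cutting and square designs are those ordered, respectively, by
$$|k|,\qquad k_1+k_2,\qquad (k_1+1)(k_2+1),\qquad \max(k_1,k_2).\tag{2}$$

### B. Related Work

**Hadamard Sampling Patterns:** Radial designs are developed in [3]. The cake-cutting order appears in [4], [5], and the zigzag order in [6]; see [7] for a recent comparison. These orders are assessed experimentally. Recovery guarantees for Walsh sampling with wavelet reconstruction are given in [8], [9]. We know of no earlier determination of the optimal pattern for an isotropic model.

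**Walsh Spectra:** Linear relations between Fourier and Walsh power spectra, and limiting Walsh spectra of stationary sequences, go back to [10], [11]. The product formula (3) below is classical; see [12]. Our limiting measures are continuous-time versions of spectral measures of generalized Morse sequences [13]. Dick [14] showed that the Walsh coefficients of smooth functions decay according to several leading digits of the index. Lemma 1(i) is a mean-square form of his principle.

**Reflection Positivity:** The positivity behind Lemma 2 is reflection positivity, an idea from statistical mechanics [15]. For Riesz kernels, it is known to hold exactly up to the exponent $2$ [16]. We show that the same threshold governs Hadamard patterns.

### C. Contributions

- We show that the optimal pattern attains the best error rate of any basis for every $\alpha>2$. Radial designs are polynomially worse for $\alpha>4$, as are all monotone designs for $\alpha>6$ (Theorem 1).
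- For Matérn images, we show that the optimal patterns are lower sets for all $n$ if and only if $\alpha\le2$ (Theorems 2 and 6).
- We identify the scaling limits of efficient designs (Theorem 3) and describe their corners and components (Theorems 4 and 5).
- We deduce that no single shape, and none of the orders in (2), is efficient for any $\alpha$ (Theorem 6).
- We prove a relative generalization bound of order $m^{-1/2}$ for $m$ Gaussian training images, uniformly in $n$ (Theorem 7).

### D. Organization of the Paper

Section II treats finite budgets. Section III derives the scaling limit, and Section IV studies its geometry. The generalization bound is in Section V, and Section VI concludes.

## II. Hadamard Energies at a Finite Budget

### A. Spectra of Walsh Functions

Let $\tau_l$ be the symmetric probability measure with density $|\hat w_l|^2/2\pi$, so that $\mu(k)=\iint S\,d\tau_{k_1}d\tau_{k_2}$. The digits of a uniform variable are independent, which gives
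$$|\hat w_l(\omega)|^2=\prod_{j\in G_+(l)}\sin^2(2^{-j-2}\omega)\prod_{j\in\mathbb N_0\setminus G_+(l)}\cos^2(2^{-j-2}\omega).\tag{3}$$
Define $\beta(l)=\prod_{j\in G_+(l)}4^{-j-2}$. For every $q>0$, we have $\sum_l\beta(l)^q=\prod_{j\ge0}(1+4^{-q(j+2)})<\infty$.

**Lemma 1.** *(Low-frequency mass)* For integers $i,j,l\ge0$:

(i) $\tau_l((-2^i,2^i))\le\beta(\lfloor2^{-i}l\rfloor)$;

(ii) $\int\omega^{-2}d\tau_l\le l^{-2}$ if $l\ge1$;

(iii) $\tau_{2^j-1}([1,2])\ge c4^{-j}$.

*Proof.* (i) The factors with $j<i$ in (3) multiply to $|2^{-i}\sum_{0\le a<2^i}\pm e^{-\mathrm i a2^{-i}\omega}|^2$. This function has integral $2\pi$ over a period of length $2\pi2^i$. For $|\omega|<2^i$, the other factors multiply to at most $\prod_{j\in G(l),\,j\ge i}4^{i-j-2}=\beta(\lfloor2^{-i}l\rfloor)$.

(ii) If $2^j\le l<2^{j+1}$, then $w_l$ has mean zero on each dyadic interval of length $2^{-j}$. Its primitive is therefore supported in $[0,1]$ and bounded by $2^{-j-1}<1/l$. Apply Plancherel's theorem.

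(iii) On $[1,2]$, the cosine factors multiply to at least $|\hat w_0|^2\ge\sin^21$. For $j\ge1$ there is exactly one sine factor, and it has order $4^{-j}$. ∎

The energies under an exponential covariance are, up to normalization,
$$F_l(s)=\int\frac{s^2}{s^2+\omega^2}\,d\tau_l(\omega)=\frac s2\iint e^{-s|u-u'|}w_l(u)w_l(u')\,du\,du',\qquad s>0.$$
In particular, $F_0(s)=1-(1-e^{-s})/s$.

**Lemma 2.** *(Exact decrement)* Let $2^j$ be the largest power of two dividing $l\ge1$, and let $\lambda=\exp(-2^{-j-1}s)$. Then
$$F_{l-1}(s)-F_l(s)=\frac{2\theta}s\prod_{i\in G(l),\,i>j}\tanh^2(2^{-i-2}s),\qquad \theta=(1-\lambda)^2\sum_{r=0}^{2^j-1}(-\lambda^2)^r\in(0,1).\tag{4}$$

*Proof.* Divide $[0,1)$ into $N=2^{j+1}$ blocks of length $h=1/N$, indexed by $0\le a<N$. Put $b=d_{j+1}(l)$, $e_a=(-1)^{\lfloor a/2\rfloor}$, and
$$B(u)=\prod_{i\in G(l),\,i>j}(-1)^{d_{-i-1}(u)},\qquad 0\le u<h.$$
Reading off the Gray codes of $l-1$ and $l$ gives
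$$w_{l-1}(ah+u)=(-1)^{ab}e_aB(u),\qquad w_l(ah+u)=(-1)^{a(b+1)}e_aB(u).$$
Reflection of $[0,h)$ flips each digit appearing in $B$, and the number of these digits has the parity of $b$. Thus $B(h-u)=(-1)^bB(u)$ almost everywhere. The digits remain independent under the density proportional to $e^{-su}$ on $[0,h)$, so
$$L:=\int_0^he^{-su}B(u)\,du=\frac{1-\lambda}s\prod_{i\in G(l),\,i>j}\tanh(2^{-i-2}s).$$

Two copies of $B$ in blocks $a$ and $a+g$, with $g\ge1$, therefore have interaction $(-1)^bL^2\lambda^{g-1}$ under the kernel $e^{-s|u-u'|}$. Terms with even $g$, including $g=0$, cancel in $F_{l-1}-F_l$. For odd $g$, the two factors $(-1)^b$ cancel, leaving
$$F_{l-1}(s)-F_l(s)=2sL^2\sum_{g\text{ odd},\ g<N}\lambda^{g-1}\sum_{a=0}^{N-1-g}e_ae_{a+g}.$$
Since $e_{a+1}=(-1)^ae_a$, the inner sum alternates. It has an odd number of terms, so it equals its first term, $(-1)^{(g-1)/2}$. This gives (4). ∎

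### B. Error Rates

For $\xi\in[0,\infty)^2$, define
$$M(\xi)=\sum_{i\in\mathbb Z}2^{-i\alpha}\beta(\lfloor2^{-i}\xi_1\rfloor)\beta(\lfloor2^{-i}\xi_2\rfloor).\tag{5}$$
Then $M(2\xi)=2^{-\alpha}M(\xi)$. We claim that
$$\mu(\lfloor\xi\rfloor)\le CM(\xi),\qquad |\{M>t\}|\le Ct^{-2/\alpha}.\tag{6}$$
The first bound follows from Lemma 1(i) and
$$S(\omega)\le C\sum_{i\ge0}2^{-i\alpha}\mathbf 1\{|\omega|_\infty<2^i\}.$$
For the second, let $M_-$ be the part of (5) with $i\le0$, and take $0<q<\min(1,2/\alpha)$. Then
$$\int M_-^q\le\Big(\sum_l\beta(l)^q\Big)^2\sum_{i\le0}2^{i(2-\alpha q)}<\infty.$$
The rest of (5) is bounded. Hence $|\{M>t\}|$ is finite for some $t$, and scaling gives the bound for all $t$.

**Theorem 1.** *(Optimal rate at every smoothness)* We have $\mu_n^*\asymp n^{-\alpha/2}$. If $\alpha>2$, then:

(i) $\mathcal E(\Omega_n^*)\asymp n^{1-\alpha/2}$, and projection onto any fixed $n$-dimensional subspace of $L^2([0,1]^2)$ has mean squared error at least $cn^{1-\alpha/2}$;

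(ii) every radial design of size $n$ has error at least $c/n$, and every monotone design has error at least $c/n^2$.

*Proof.* The bound $\mu_n^*\le Cn^{-\alpha/2}$ follows from (6). By (4),
$$\tau_l(|\omega|\ge s)\le2(1-F_l(s))\le2(2l+1)/s.$$
Taking $s=8l+4$ gives $\mu(k)\ge c(1+|k|)^{-\alpha}$, and hence $\mu_n^*\ge cn^{-\alpha/2}$. Summing over the indices beyond $n$ gives the rate for $\mathcal E(\Omega_n^*)$.

The lower bound for subspaces is classical [17], and has a short proof. Let $f$ be a unit vector in the span of $\sin(\pi a_1u_1)\sin(\pi a_2u_2)$, $1\le a_1,a_2\le N$, extended by zero. Jensen's inequality gives
$$\mathbb E\langle X,f\rangle^2\ge c(1+\|\nabla f\|_2^2)^{-\alpha/2}\ge cN^{-\alpha}.$$
By the min-max principle, the $i$th covariance eigenvalue is at least $ci^{-\alpha/2}$. The projection error is at least the sum of the eigenvalues with $i>n$.

For (ii), let $k=(2^j-1,0)$, so that $\mu(k)\ge c4^{-j}$ by Lemma 1(iii). A radial design has $\rho(k)\le Cn4^{-j}$, and a monotone design has $\rho(k)\le n2^{-j}$. In each case, choose the smallest $j$ that makes this bound at most $1/2$, and use $\mathcal E(\rho)\ge\mu(k)/2$. ∎

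### C. Monotonicity and Reach

For $0<\alpha\le2$ and $z>0$, we have the Stieltjes representation
$$z^{-\alpha/2}=\int\frac{d\nu(u)}{z+u},\tag{7}$$
where $\nu=\delta_0$ if $\alpha=2$, and $d\nu=\pi^{-1}\sin(\pi\alpha/2)u^{-\alpha/2}du$ on $(0,\infty)$ otherwise.

**Theorem 2.** *(Lower sets and highest index)* For a Matérn density with $\alpha\le2$, the energy $\mu$ is strictly decreasing in each coordinate, so every $\Omega_n^*$ is a lower set. For every density satisfying (1), and $n\ge2$,
$$\max_{k\in\Omega_n^*}|k|\asymp n^{\max(1/2,\,\alpha/4)}.$$

*Proof.* In the Matérn case, (7) gives
$$\mu(k)=\iint s^{-2}F_{k_1}(s)\,d\nu(u)\,d\tau_{k_2}(\omega),\qquad s^2=\kappa^2+\omega^2+u.$$
The first claim follows from Lemma 2 and symmetry.

In general, Lemma 1(ii), applied to the larger coordinate, and Jensen's inequality give $\mu(k)\le C|k|^{-\min(\alpha,2)}$. Since $\mu\ge cn^{-\alpha/2}$ on $\Omega_n^*$, the upper bound follows. The lower bound $c\sqrt n$ holds by counting. Finally, $(2^j-1,0)\in\Omega_n^*$ whenever $c4^{-j}>\mu_n^*$, which gives the lower bound $cn^{\alpha/4}$. ∎

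Thus, for $\alpha>2$, the best $n$ measurements use a modulator with order $n^{\alpha/2}$ pixels, far more than $n$.

## III. The Scaling Limit

### A. The Energy Profile

For $x\ge0$ and $s>0$, define the convergent product
$$T_x(s)=\prod_{j\in G(x)}\tanh^2(2^{-j-2}s)\in(0,1].$$

**Lemma 3.** *(Limiting spectra)* As $J\to\infty$, the image of $\tau_{\lfloor2^Jx\rfloor}$ under $\omega\mapsto2^{-J}\omega$ converges weakly to the symmetric probability measure $\sigma_x$ determined by
$$\int\frac{s^2}{s^2+\omega^2}\,d\sigma_x(\omega)=1-\frac2s\int_0^xT_\eta(s)\,d\eta,\qquad s>0.\tag{8}$$
The map $x\mapsto\sigma_x$ is weakly continuous, and
$$\int\omega^{-2}\,d\sigma_x=\frac{4^{-j}}{12}\qquad\text{for }2^j\le x<2^{j+1},\ j\in\mathbb Z.\tag{9}$$

*Proof.* Sum (4) over $1\le l\le2^Jx$, with $s$ replaced by $2^Js$. Each term is at most $2^{1-J}/s$, so the $o(2^J)$ terms with $j>J/2$ are negligible. For the other terms, $\theta\to1$ uniformly. Moreover, if $\lfloor2^J\eta\rfloor=l$, the product in (4) consists of the factors of $T_\eta(s)$ with index above $j-J$. Since $j-J\le-J/2$, the product of the omitted factors tends to $1$ uniformly. Hence $F_{\lfloor2^Jx\rfloor}(2^Js)$ tends to the right side of (8).

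By uniqueness of Stieltjes transforms, all vague subsequential limits coincide. Letting $s\to\infty$ in (8) shows that the limit has mass one. The same argument gives continuity in $x$.

For $\eta$ uniform on $[0,2^j)$, the events $\{i\in G(\eta)\}$, $i<j$, are independent with probability $1/2$. The identity $(1+\tanh^2z)/2=\tanh z/\tanh2z$ makes the resulting product telescope:
$$\int_0^{2^j}T_\eta(s)\,d\eta=2^j\tanh(2^{-j-1}s).$$
Dividing (8) by $s^2$ and letting $s\downarrow0$ proves (9) at $x=2^j$. For $2^j\le\eta\le x<2^{j+1}$, the set $G(\eta)$ contains $j$ and the position of the first zero digit below $j$. That position is bounded below in terms of $x$. Thus $T_\eta(s)=O(s^4)$ uniformly on $[2^j,x]$, and this interval contributes nothing to the limit. ∎

The *energy profile* and its finite-scale version are
$$\Phi(\xi)=\iint|\omega|^{-\alpha}\,d\sigma_{\xi_1}(\omega_1)\,d\sigma_{\xi_2}(\omega_2),\qquad \Phi_J(\xi)=2^{J\alpha}\mu(\lfloor2^J\xi\rfloor).\tag{10}$$
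The profile depends on $S$ only through $\alpha$. It is symmetric, positive and lower semicontinuous on $[0,\infty)^2$. Since $\sigma_{2x}$ is the dilation of $\sigma_x$ by two, we have $\Phi(2\xi)=2^{-\alpha}\Phi(\xi)$.

**Lemma 4.** *(Properties of the profile)*

(i) Every non-dyadic $x>0$ has a neighborhood $U$ such that $\Phi$ is bounded and continuous on $U\times[0,\infty)$.

(ii) We have $\Phi\le CM$, and $|\{|\Phi_J-\Phi|>\epsilon\}|\to0$ for every $\epsilon>0$.

(iii) If $\alpha\le2$, then $\Phi(\xi)\le C|\xi|^{-\alpha}$, and for $0\le x<x'$ and $y>0$,
$$\Phi(x,y)-\Phi(x',y)=\int_x^{x'}D(\eta,y)\,d\eta,\qquad D(x,y)=\iint\frac{2T_x(s)}{s^3}\,d\nu(u)\,d\sigma_y(\omega)>0,\tag{11}$$
where $s=\sqrt{\omega^2+u}$.

*Proof.* Lemma 1(i) and weak convergence give $\sigma_x((-2^i,2^i))\le\beta(\lfloor2^{-i}x\rfloor)$ for all $i\in\mathbb Z$. As in (6), it follows that $\Phi,\Phi_J\le CM$.

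Write $\Phi_J$ as the integral of $2^{J\alpha}S(2^J\omega)$ against the rescaled measures of Lemma 3. For $J\ge I$, the box $|\omega|_\infty<2^{-I}$ contributes to either $\Phi$ or $\Phi_J$ at most $C$ times the tail $i\le-I$ of (5).

If $x$ is non-dyadic, then $G(x)$ is infinite. Choose an integer $r>\alpha/2$, and $j_0$ such that $G(x)$ has at least $r$ elements in $[j_0,\infty)$. Let $U$ be the open dyadic interval of length $2^{j_0}$ containing $x$. For $x'\in U$ and $i\le j_0$,
$$\beta(\lfloor2^{-i}x'\rfloor)\le4^{-r(j_0-i)}.$$
Hence (5) is bounded and converges uniformly on $U\times[0,\infty)$.

Away from the origin, $|\omega|^{-\alpha}$ is bounded and continuous, and by (1) it is the uniform limit of $2^{J\alpha}S(2^J\omega)$. A continuous cutoff and Lemma 3 now give (i), as well as $\Phi_J\to\Phi$ almost everywhere. Both functions are at most $\epsilon$ outside the finite-area set $\{CM>\epsilon\}$, so (ii) follows.

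For (iii), the bound follows from (9) and Jensen's inequality. To obtain (11), insert (7) in (10), integrate in $\omega_1$ using (8), and apply Tonelli's theorem to the difference. ∎

### B. Convergence of Efficient Designs

Let $V(t)=|\{\Phi>t\}|$. This is finite by (6), and $V(2^{-\alpha}t)=4V(t)$. Each point of the ray $\{(x,\sqrt2x):x>0\}$ has a non-dyadic coordinate, so it is a point of continuity of $\Phi$. By scaling, $\Phi$ takes every positive value on this ray. Hence $V$ is strictly decreasing. For $v>0$, put
$$t(v)=\inf\{t:V(t)\le v\},\qquad K_v=\{\Phi>t(v)\}.$$
Then $K_{4v}=2K_v$, so the normalized sets $v^{-1/2}K_v$ are periodic in $\log_4v$.

**Theorem 3.** *(Cycle of limit shapes)* Let $\rho_J$ be an efficient sequence of designs with sizes $n_J$, where $4^{-J}n_J\to v>0$ as $J\to\infty$ along any sequence of integers. Then $\tilde\rho_J(\xi):=\rho_J(\lfloor2^J\xi\rfloor)$ satisfies
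$$\int_{\{\Phi>t(v)\}}(1-\tilde\rho_J)+\int_{\{\Phi<t(v)\}}\tilde\rho_J\longrightarrow0.\tag{12}$$
For every $\alpha\le2$, and all but countably many $\alpha>2$, all level sets of $\Phi$ have area zero. In that case, $\tilde\rho_J\to\mathbf 1_{K_v}$ in $L^1$.

*Proof.* Write $t=t(v)$ and $t_J=2^{J\alpha}\mu^*_{n_J}$. For $0<\epsilon<t$,
$$|\{\Phi_J>t_J\}|\le4^{-J}n_J\le|\{\Phi_J\ge t_J\}|,\qquad V(t+\epsilon)<v<V(t-\epsilon).$$
Lemma 4(ii) therefore gives $t_J\to t$. Since $\rho_J$ sums to $n_J$,
$$\delta_J:=2^{J(\alpha-2)}\Delta(\rho_J)=\int\big[(1-\tilde\rho_J)(\Phi_J-t_J)_++\tilde\rho_J(t_J-\Phi_J)_+\big],$$
and efficiency means that $\delta_J\to0$. Once $|t_J-t|\le\epsilon$, the left side of (12) is at most
$$|\{0<|\Phi-t|\le3\epsilon\}|+|\{|\Phi_J-\Phi|>\epsilon\}|+\delta_J/\epsilon.$$
Letting $J\to\infty$ and then $\epsilon\to0$ proves (12).

For $\alpha\le2$, the level sets are null by (11) and Fubini's theorem. For general $\alpha$, let $A_\alpha$ be the set of positive non-dyadic triples $(x,x',y)$ with $x\ne x'$ and $\Phi(x,y)=\Phi(x',y)$. A level set of positive area forces $A_\alpha$ to have positive measure.

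For a fixed triple, $\Phi(x,y)-\Phi(x',y)$ is analytic in $\alpha>0$, because both integrals converge for all such $\alpha$. It is nonzero on $(0,2]$. The triple therefore belongs to $A_\alpha$ for only finitely many $\alpha$ in any compact interval of $(0,\infty)$. Fix a probability measure equivalent to Lebesgue measure on triples. By the reverse Fatou lemma, for each $\epsilon>0$ only finitely many of these sets have probability above $\epsilon$. So only countably many $A_\alpha$ have positive measure. ∎

## IV. Geometry of the Limit Sets

### A. Corners ($\alpha\le2$)

**Theorem 4.** *(Boundary curves)* Let $\alpha\le2$ and $t>0$. In the open quadrant, $\{\Phi>t\}$ is the bounded region under the graph of a strictly decreasing, locally Lipschitz function $\phi$ on an interval $(0,x_t)$. Moreover:

(i) The graph has a corner at each point with exactly one dyadic coordinate. It is differentiable at each point with none.

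(ii) For all but countably many $t$, there is a corner above every dyadic $x=2^j(2a+1)<x_t$. It points into the region if $a$ is even, and out of it if $a$ is odd.

(iii) For every $t$, the graph contains no circular arc, and $x+\phi(x)$ is not constant.

(iv) If $\alpha=2$, then $x_t=2^j$ for all $t\in[4^{-j}/12,\,4^{-j}/3)$.

*Proof.* For dyadic $x>0$, define $T_x^-$ using the non-terminating binary expansion. For other $x$, let $T_x^-=T_x$. Define $D^-$ by (11) with $T^-$ in place of $T$. As $x'$ tends to $x$ from the right or from the left, each digit of $x'$ stabilizes. Thus $T_{x'}$ tends to $T_x$ or $T_x^-$, respectively, locally uniformly in $s>0$.

For $x$ in a compact subset of $(0,\infty)$, the leading factor of $T_x$ gives $T_x(s)\le C\min(1,s^2)\le Cs^\alpha$. The inner integral in (11) is thus dominated by
$$C\int(\omega^2+u)^{(\alpha-3)/2}\,d\nu(u)=C'/|\omega|.$$
By (9), this bound is uniformly integrable against $\sigma_y$ for $y$ in a compact subset of $(0,\infty)$. Dominated convergence in $u$ and weak continuity of $\sigma_y$ now show that, as $y'\to y$,
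$$D(x',y')\to D(x,y)\ \text{ if }x'\downarrow x,\qquad D(x',y')\to D^-(x,y)\ \text{ if }x'\uparrow x.\tag{13}$$
Both limits are finite and positive, so $D$ is locally bounded above and away from zero. With symmetry, scaling and Lemma 4(iii), this gives the description by $\phi$.

Let $y=\phi(x)$ and $y-\epsilon=\phi(x+\delta)$. By (11),
$$\int_x^{x+\delta}D(\eta,y)\,d\eta=\int_{y-\epsilon}^yD(\eta,x+\delta)\,d\eta.$$
Applying (13), and arguing likewise on the left, we obtain
$$\phi'_+(x)=-\frac{D(x,y)}{D^-(y,x)},\qquad \phi'_-(x)=-\frac{D^-(x,y)}{D(y,x)}.\tag{14}$$

For $x=2^j(2a+1)$, the Gray codes of the two expansions differ only at $j$. The terminating one contains $j$ exactly when $a$ is even. Hence $D(x,y)<D^-(x,y)$ for even $a$, and the reverse holds for odd $a$. Together with (14), this proves (i). It also proves (ii), since only countably many level curves contain a point with two dyadic coordinates.

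Suppose the graph contains an open circular arc. By (i), each of its points with dyadic abscissa has dyadic ordinate. Three such points force the center $(x_0,y_0)$ and the squared radius $R^2$ to be rational. Let $\operatorname{ord}_2$ be the 2-adic valuation. A sum of two integer squares, not both even, is not divisible by four, so these points satisfy
$$\operatorname{ord}_2(R^2)\le2\operatorname{ord}_2(x-x_0)+1.$$
This fails for dyadic $x$ with a large denominator.

If $x+\phi(x)$ is a constant $b$, then (i) forces $b$ to be dyadic. At $(b/2,b/2)$, the slopes in (14) are $-r$ and $-1/r$ for some positive $r\ne1$, a contradiction. This proves (iii).

Finally, lower semicontinuity and $\Phi(x,y)\le\Phi(x,0)$ give $\Phi(x,0+)=\Phi(x,0)$. Thus $(0,x_t)=\{x>0:\Phi(x,0)>t\}$, and (iv) follows from (9). ∎

Part (iv) shows that the shape varies substantially over a cycle. At $\alpha=2$, while the budget quadruples, the limit set doubles its extent along the diagonal and its intercepts with the axes do not move. The intercepts then jump by a factor of two.

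### B. Islands ($\alpha>2$)

**Theorem 5.** *(Infinitely many components)* Let $\alpha>2$. For each $j\in\mathbb Z$, we have $\Phi(x,0)\to\infty$ as $x\uparrow2^j$. For each $t>0$, the finite-area set $\{\Phi>t\}$ is unbounded and has infinitely many connected components.

*Proof.* By scaling, take $j=0$. Suppose that $\Phi(x,0)=\int|\omega|^{-\alpha}d\sigma_x$ stays bounded along a sequence $x\uparrow1$. Then $\omega^{-2}$ is uniformly integrable along that sequence, so $\int\omega^{-2}d\sigma_x\to\int\omega^{-2}d\sigma_1$. By (9), the left side is eventually $1/3$ and the right side is $1/12$, a contradiction.

By Lemma 4(i), $\Phi$ is bounded on $U\times[0,\infty)$ for some open interval $U$ with $2/3\in U\subset(0.6,0.7)$. Scaling gives
$$\Phi<t\quad\text{on }2^jU\times[0,\infty),\quad\text{for all large }j.\tag{15}$$
Between the $j$th and $(j+1)$st strips, the relatively open set $\{\Phi>t\}$ contains $(x,0)$ for all $x$ slightly below $2^j$. The strips separate these points into distinct components. ∎

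### C. Consequences for Fixed Designs

**Theorem 6.** *(No limit shape; loss of the standard orders)* Let $\alpha>0$.

(i) If $(\rho_n)_{n\ge1}$ is efficient and $\rho_n$ has size $n$, then $\rho_n(\lfloor\sqrt n\,\xi\rfloor)$ does not converge in $L^1$. In particular, this applies to $\Omega_n^*$.

(ii) For all large $n$, every design of size $n$ ordered by a score in (2) has $\Delta\ge cn^{1-\alpha/2}$. If $\alpha>2$, the same holds for every monotone design, so $\Omega_n^*$ is not a lower set.

*Proof.* (i) Suppose there is a limit $f$. Apply Theorem 3 with $n_J=\lfloor4^Jv\rfloor$. For every $v$, the function $f(\xi/\sqrt v)$ must equal one almost everywhere on $\{\Phi>t(v)\}$, and zero almost everywhere on $\{\Phi<t(v)\}$.

If $\alpha\le2$, all level curves are then dilates of one another. They cover the open quadrant, and each meets a ray from the origin at most once. Hence every dilate of a level curve is a level curve. Choose a curve with a corner, and dilate it so that the corner has no dyadic coordinate. This contradicts Theorem 4(i).

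If $\alpha>2$, take $v=4/9$ and use (15). For large $j$, the function $f$ vanishes almost everywhere on a vertical strip around $x=2^j$. By Theorem 5, $K_1$ meets this strip in positive area, and $f=1$ almost everywhere on $K_1$. This is again a contradiction.

(ii) If the claim fails, there is an efficient sequence of designs of one of the stated types. Pass to a subsequence with $4^{-J}n_J\to v\in[1,4]$, so that (12) holds.

Suppose $\alpha\le2$. After rescaling, the score converges locally uniformly to $\psi(\xi)=|\xi|$, $\xi_1+\xi_2$, $\xi_1\xi_2$ or $\max(\xi_1,\xi_2)$. None of these is constant on the curve $\Phi=t(v)$. For the first two, this is Theorem 4(iii). For the third, $x\phi(x)\to0$ as $x\to0$. For the fourth, $\phi$ is continuous and strictly decreasing.

Perturbing two points of the curve gives disks $Q\subset\{\Phi>t(v)\}$ and $Q'\subset\{\Phi<t(v)\}$ of equal area, with $\sup_{Q'}\psi<\inf_Q\psi$. The ordering forces $\int_{Q'}\tilde\rho_J\ge\int_Q\tilde\rho_J$ for large $J$, contradicting (12).

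Suppose $\alpha>2$. Theorem 5 and (15) give a small square $Q\subset\{\Phi>t(v)\}$ resting on the horizontal axis, and a leftward translate $Q'\subset\{\Phi<t(v)\}$, both strictly below the diagonal. Every design in question is non-increasing in $k_1$ where $k_1>k_2$. We again obtain $\int_{Q'}\tilde\rho_J\ge\int_Q\tilde\rho_J$, contradicting (12). ∎

## V. Generalization Bound

It remains to pass from the optimal pattern to the learned one. Given independent copies $X_1,\dots,X_m$ of $X$, let
$$\hat\mu(k)=\frac1m\sum_{r=1}^m\langle X_r,w_k\rangle^2.$$
Let $\hat\Omega$ consist of the $n$ indices with the largest $\hat\mu$, within any fixed finite index set containing $\Omega_n^*$. This is the sorting rule of [1], without normalization of the individual images.

**Theorem 7.** *(Relative generalization bound)* If $X$ is Gaussian, there is $m_0=m_0(\alpha)$ such that, for all $n\ge1$ and $m\ge m_0$,
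$$\mathbb E\,\Delta(\hat\Omega)\le Cn^{1-\alpha/2}/\sqrt m.$$

*Proof.* Write $\hat\mu(k)=\mu(k)Z_k$, where each $Z_k$ has the law $\chi_m^2/m$. No independence across indices is needed. Put
$$t=\mu_n^*,\qquad Y_k=\max(Z_k,1/Z_k),\qquad u_k=\max(\mu(k)/t,\,t/\mu(k)).$$
Pair the indices $k\in\Omega_n^*\setminus\hat\Omega$ with the indices $k'\in\hat\Omega\setminus\Omega_n^*$. Each pair has $\mu(k)\ge t\ge\mu(k')$ and $\hat\mu(k)\le\hat\mu(k')$. With $Y=\max(Y_k,Y_{k'})$, it follows that
$$\max(u_k,u_{k'})\le\mu(k)/\mu(k')\le Y^2,\qquad \mu(k)-\mu(k')\le t(Y^2-1).$$
Charge each pair to a member attaining $Y$. With $q=4/\alpha$, this gives
$$\Delta(\hat\Omega)\le t\sum_k(Y_k^2-1)\mathbf 1\{Y_k^2\ge u_k\}\le t\sum_k(Y_k^2-1)Y_k^{2q}u_k^{-q}.$$
By Theorem 1, $\sum_ku_k^{-q}\le n+Cn^2\sum_{i>n}i^{-2}\le Cn$. Also, $Y_k^2-1\le2Y_k^2|Z_k-1|$, so the Cauchy–Schwarz inequality yields
$$\mathbb E\big[(Y_k^2-1)Y_k^{2q}\big]\le2\sqrt{2/m}\,\big(\mathbb EY_k^{4q+4}\big)^{1/2}.$$
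The last moment is bounded uniformly for $m\ge8q+9$, by the formula $\mathbb EZ_k^a=(2/m)^a\Gamma(m/2+a)/\Gamma(m/2)$, valid for $a>-m/2$. Since $t\le Cn^{-\alpha/2}$, the result follows. ∎

If $m\to\infty$, however slowly, then (12) holds in probability for the learned patterns. The distribution-free bound in [1] asks for $m$ of order $n\log(p/n)$ with $p$ pixels. Within the present model, Theorem 7 accounts for the success reported there with $m$ smaller than $n$.

## VI. Conclusion and Discussion

Non-circular Hadamard patterns arise even for isotropic images and unlimited training data. They are governed by the profile (10), which inherits the scale invariance of the images only under powers of two. The exponent $\alpha=2$ separates lower sets with cornered boundaries from sets with infinitely many islands.

Some questions remain open. We have not evaluated the constant in Theorem 6(ii) or fitted the model to image data. For countably many $\alpha>2$, we have not excluded level sets of positive area, although (12) and all other results hold for those exponents. Finally, the comparisons concern the zero-filled decoder of [1]. Decoders that exploit correlations between Walsh coefficients, such as the wavelet reconstructions in [8], may favor different patterns.

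## References

[1] L. Baldassarre, Y.-H. Li, J. Scarlett, B. Gözcü, I. Bogunovic, and V. Cevher, "Learning-based compressive subsampling," arXiv:1510.06188, 2015.

[2] D. J. Field, "Relations between the statistics of natural images and the response properties of cortical cells," *J. Opt. Soc. Am. A*, vol. 4, 1987.

[3] B. Roman, B. Adcock, and A. C. Hansen, "On asymptotic structure in compressed sensing," arXiv:1406.4178, 2014.

[4] W.-K. Yu, "Super sub-Nyquist single-pixel imaging by means of cake-cutting Hadamard basis sort," arXiv:1903.11175, 2019.

[5] E. Farnell *et al.*, "A data-driven approach to sampling matrix selection for compressive sensing," arXiv:1906.08869, 2019.

[6] L. López-García *et al.*, "Efficient ordering of the Hadamard basis for single pixel imaging," *Opt. Express*, vol. 30, 2022.

[7] B. Monroy, H. Garcia, H. Arguello, and J. Bacca, "Deep scene-driven ordering of Hadamard basis for single-pixel spectral imaging," arXiv:2607.15045, 2026.

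[8] A. C. Hansen and L. Thesing, "On the stable sampling rate for binary measurements and wavelet reconstruction," arXiv:1908.00185, 2019.

[9] B. Adcock, V. Antun, and A. C. Hansen, "Uniform recovery in infinite-dimensional compressed sensing and applications to structured binary sampling," arXiv:1905.00126, 2019.

[10] G. S. Robinson, "Logical convolution and discrete Walsh and Fourier power spectra," *IEEE Trans. Audio Electroacoust.*, vol. 20, 1972.

[11] R. Kohn, "On the spectral decomposition of stationary time series using Walsh functions. I," *Adv. Appl. Probab.*, vol. 12, 1980.

[12] D. Hayes, K. Khodjasteh, L. Viola, and M. J. Biercuk, "Reducing sequencing complexity in dynamical quantum error suppression by Walsh modulation," *Phys. Rev. A*, vol. 84, 2011.

[13] M. Keane, "Generalized Morse sequences," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, vol. 10, 1968.

[14] J. Dick, "The decay of the Walsh coefficients of smooth functions," arXiv:1304.1052.

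[15] J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon, "Phase transitions and reflection positivity. I," *Commun. Math. Phys.*, vol. 62, 1978.

[16] R. L. Frank and E. H. Lieb, "Inversion positivity and the sharp Hardy–Littlewood–Sobolev inequality," *Calc. Var. Partial Differential Equations*, vol. 39, 2010.

[17] H. Widom, "Asymptotic behavior of the eigenvalues of certain integral equations," *Trans. Amer. Math. Soc.*, vol. 109, 1963.
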